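# Inertial Subgradient Extragradient Methods with Optimal Deterministic Complexity for Monotone Variational Inequalities with a Given Numerical Range of the Inverse

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much inertia can accelerate the solution of an $L$-Lipschitz monotone variational inequality in a real Hilbert space. Suppose that the numerical ranges of the regularized inverses of the operator, constraints included, lie in a known closed convex set $\Omega$. This set is symmetric about the real axis, contains the positive half-line and lies in the right half-plane. Let $\varphi(r)$ be its half-angle at radius $r$. Starting within distance $R$ of a solution, with $LR\ge6\varepsilon$, a restarted multi-step inertial subgradient extragradient method reaches residual $\varepsilon$ after at most a constant times

$$\exp\left(\int_{1/L}^{R/\varepsilon}\frac{\pi}{2(\pi-\varphi(r))}\,\frac{dr}{r}\right)$$

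evaluations. In infinite dimension, every deterministic method needs a constant times this number in the worst case. Both constants are absolute; in particular, they do not depend on $\Omega$. The operator may be nonlinear and nondifferentiable. As one application, smooth strongly convex–strongly concave saddle problems are solved at the optimal rate by a method that is not told which variables minimize and which maximize.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal C\subset\mathcal H$ is nonempty, closed and convex, and $A:\mathcal H\to\mathcal H$ is $L$-Lipschitz. We study the variational inequality problem (VIP)

$$\text{find }x\in\mathcal C\text{ with }\langle Ax,y-x\rangle\ge0\text{ for all }y\in\mathcal C.\tag{1.1}$$

Its solutions are the zeros of $T:=A+N_{\mathcal C}$, where $N_{\mathcal C}$ is the normal cone. An *$\varepsilon$-solution* is a pair $(y,v)$ with $v\in Ty$ and $\|v\|\le\varepsilon$. We write $R$ for a bound on the distance from the starting point to the solution set.

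Korpelevich's extragradient method [11] projects onto $\mathcal C$ twice per iteration. Censor, Gibali and Reich [7] replaced the second projection by a projection onto a half-space. Ogwo, Izuchukwu, Shehu and Mewomo [21] added inertia and relaxation to that scheme:

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_{\mathcal C}(w_n-\lambda Aw_n),\\ T_n=\{x:\langle w_n-\lambda Aw_n-y_n,x-y_n\rangle\le0\},\\ x_{n+1}=(1-\rho_n)w_n+\rho_nP_{T_n}(w_n-\lambda Ay_n).\end{cases}\tag{1.2}$$

They study weak convergence for quasimonotone operators. The added steps are meant to increase speed, and the evidence for this is numerical. They also ask how the inertial factor could be allowed to tend to $1$, as in Nesterov's method [21, Remark 4.17(3)]. Behind this lies a basic question. Which property of a VIP lets inertia lower the order of its complexity, and by how much?

The optimal order is known for three classes, each with its own methods.

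- For monotone operators it is $LR/\varepsilon$ [6, 26].
- For gradients of convex functions it is $(LR/\varepsilon)^{1/2}$; see [14], which builds on [20].
- For saddle problems with strong convexity and concavity moduli $\mu$ and $m$, it is $L/\sqrt{\mu m}$ per halving of the error [12, 17, 28]. These methods treat the two blocks of variables differently.

Lee, Ryu and Yun [15] obtain acceleration from a given decomposition of $A$ into a gradient and a monotone remainder. For linear equations there is a general theory, in which the rate is determined by potential theory from a set containing the spectrum or the numerical range [4, 8]. The numerical range of the inverse appears in [24]. Azizian et al. [2] applied the spectral theory to games, with local guarantees in the nonlinear case. Shugart and Altschuler [22] used it to compare quadratic saddle problems with the corresponding VIPs.

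Our aim is a global theory of this kind for nonlinear, constrained, monotone problems. We assume that the numerical range of $T^{-1}$, in the sense of Definition 2.3, lies in a known convex region $\Omega$ with half-angle $\varphi(r)$ at radius $r$. We put

$$\mathcal N(a,b):=\exp\left(\int_a^b\frac{\pi}{2(\pi-\varphi(r))}\,\frac{dr}r\right).\tag{1.3}$$

For $LR\ge6\varepsilon$, we prove that the dimension-free deterministic complexity of finding an $\varepsilon$-solution is $\mathcal N(1/L,R/\varepsilon)$, up to absolute factors (Theorems 4.8 and 4.9). Under $\mu$-strong monotonicity with $\mu<L/2$, the cost per halving of the error is $\mathcal N(1/L,1/\mu)$ in the same sense. The upper bounds come from a restarted variant of (1.2) with multi-step inertia.

The three rates above correspond to a half-plane, a half-line and a parabola. It matters that the hypothesis concerns the inverse. For a convex–strongly concave saddle problem, the numerical range of $A$ itself can be tangent to the imaginary axis at the origin, while that of the inverse lies in a parabola. We do not treat general quasimonotone operators.

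Section 2 collects definitions and a polynomial estimate. Section 3 presents the methods and criteria for our hypothesis. Section 4 proves the upper and lower bounds. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute.

An operator $T$ is *$k$-cyclically monotone* if $\sum_{j=1}^k\langle v_j,y_j-y_{j+1}\rangle\ge0$ whenever $v_j\in Ty_j$ and $y_{k+1}=y_1$. The case $k=2$ is monotonicity. It is *$\mu$-strongly monotone* if $T-\mu I$ is monotone.

We use the following standard facts [3]. If $A$ is monotone and Lipschitz, then $T=A+N_{\mathcal C}$ is maximal monotone. For $\delta>0$, the map $(T+\delta I)^{-1}$ is then defined everywhere and Lipschitz. Moreover, for $\tau>0$,

$$\|(I+\tau T)^{-1}p-p\|\le\operatorname{dist}(p,T^{-1}0).\tag{2.1}$$

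**Definition 2.1** Let $B:\mathcal H\to\mathcal H$ be continuous. To an ellipse $v(t)=a+u\cos t+u'\sin t$ with $(u,u')\ne(0,0)$, associate the number

$$w=\frac{\int_0^{2\pi}\langle Bv(t),v(t)-a\rangle\,dt+i\int_0^{2\pi}\langle Bv(t),\dot v(t)\rangle\,dt}{\pi(\|u\|^2+\|u'\|^2)}.\tag{2.2}$$

The *numerical range* $W(B)$ is the set of all these numbers.

Formula (2.2) is a vector form of the describing function of control theory. For a bounded linear map $J$ it reads

$$w=\frac{\langle Ju,u\rangle+\langle Ju',u'\rangle+i(\langle Ju,u'\rangle-\langle Ju',u\rangle)}{\|u\|^2+\|u'\|^2},\tag{2.3}$$

so $W(J)$ is the usual numerical range of the complexification of $J$.

**Lemma 2.2** *Let $\Omega\subset\mathbb C$ be closed and convex, and let $B$ be of class $C^1$. Then $W(B)\subset\Omega$ if and only if $W(DB(a))\subset\Omega$ for all $a$.*

**Proof** By Green's formula, (2.2) is the mean of (2.3) with $J=DB(a+pu+qu')$ over the disc $p^2+q^2\le1$. This proves sufficiency. Shrinking the ellipse to $a$ proves necessity. $\square$

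**Definition 2.3** A closed convex set $\Omega\subset\mathbb C$ is a *region* if it is symmetric about the real axis and $[0,\infty)\subset\Omega\subset\{\operatorname{Re}w\ge0\}$. A maximal monotone operator $T$ is *of type $\Omega$* if

$$W\big((T+\delta I)^{-1}\big)\subset\Omega\quad\text{for every }\delta>0.$$

The type is preserved when a constant vector or a nonnegative multiple of $I$ is added to $T$.

A region is star-shaped about $0$ and is mapped into itself by translations to the right. Consequently

$$\Omega=\{0\}\cup\{w\ne0:|\arg w|\le\varphi(|w|)\}$$

for a continuous nonincreasing function $\varphi:(0,\infty)\to[0,\pi/2]$. This is the function in (1.3). For $a\le b\le b'$,

$$\mathcal N(a,b')=\mathcal N(a,b)\,\mathcal N(b,b'),\qquad (b/a)^{1/2}\le\mathcal N(a,b)\le b/a.\tag{2.4}$$

We recall Beurling's estimate [9, Theorem IV.6.2]. Let $D$ be a Jordan domain, let $z_0\in D$ with $|z_0|\le a<b$, and let $E\subset\partial D\cap\{|z|\ge b\}$. Suppose that, for $a<\varrho<b$, an arc of $D\cap\{|z|=\varrho\}$ of length $l(\varrho)$ separates $z_0$ from $E$. Then the harmonic measure of $E$ at $z_0$ is at most $\frac8\pi\exp\big(-\pi\int_a^bd\varrho/l(\varrho)\big)$.

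**Lemma 2.4** *Let $0<\mu<L_0$ and $S=\{0\}\cup\{z:0<|z|\le L_0,\ 1/z\in\Omega\}$. Every polynomial $p$ of degree at most $N$ satisfies*

$$|p(-\mu)|\le\exp\left(\frac{5N}{\mathcal N(1/L_0,1/\mu)}\right)\max_S|p|.$$

**Proof** Assume $\max_S|p|=1$. Since $[0,L_0]\subset S$, Bernstein's growth bound for an interval gives $|p(z)|\le7^N$ for $|z|\le L_0$. Let $D=\{|z|<L_0\}\setminus S$. Let $h$ be the harmonic measure at $-\mu$ of the part of $\partial D$ on $|z|=L_0$. By subharmonicity, $\log|p(-\mu)|\le hN\log7$.

If $\Omega\ne[0,\infty)$, then $D$ is a Jordan domain with $l(\varrho)=2\varrho(\pi-\varphi(1/\varrho))$. Hence $h\le(8/\pi)/\mathcal N(1/L_0,1/\mu)$. If $\Omega=[0,\infty)$, then $h=\frac4\pi\arctan\sqrt{\mu/L_0}$, which obeys the same bound. Finally, $(8/\pi)\log7<5$. $\square$

For sequences we write $\widehat Y(\omega)=\sum_nY_ne^{-in\omega}$, and for functions $\widehat Y(\omega)=\int Y(t)e^{-it\omega}dt$. Inner products of Fourier transforms are Hermitian and linear in the first argument.

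## 3 Proposed Methods

**Assumption 3.1**

(a) $A$ is monotone and $L$-Lipschitz on $\mathcal H$.

(b) $T=A+N_{\mathcal C}$ is of type $\Omega$.

(c) $L$ and the region $\Omega$ are known.

The methods use large absolute constants $\beta_1,\beta_2,\beta_3,j_0,\beta_4$. They are fixed in this order in Section 4. Set

$$\lambda=\frac1{\beta_3L},\qquad r_0=\frac\lambda{\beta_2}.$$

The inertial weights depend on a parameter $\Lambda>0$. Put $\nu=e^{-\Lambda}$. For $\ell\in[0,\Lambda]$, define $r(\ell)$ by $\mathcal N(r_0,r(\ell))=e^\ell$, and let $\varphi_0(\ell)=\varphi(r(\ell))$. For other real $\ell$, let $\varphi_0(\ell)=\pi/2$. With $\gamma_0=2-2\varphi_0/\pi\in[1,2]$, we have

$$r(\ell)=r_0\exp\int_0^\ell\gamma_0(t)\,dt\tag{3.1}$$

on $[0,\Lambda]$, and we use (3.1) to define $r$ on $\mathbb R$. The variation of $\varphi_0$ near $\ell$ is measured by

$$\eta(\ell)=2e^{-|\ell|/4}+2e^{-|\ell-\Lambda|/4}+\int_{(0,\Lambda)}e^{-|\ell-t|/4}\,|d\varphi_0(t)|.$$

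Let $\tilde\gamma=\max\{\gamma_0-\beta_1\eta,0\}$ on $[0,\Lambda]$, and let $\tilde\gamma=0$ elsewhere. Define

$$K(z)=\lambda\exp\int_0^\Lambda\tilde\gamma(t)\left(\frac1{1+e^t(1-e^{-2\nu}z)}-\frac1{1+e^t}\right)dt.\tag{3.2}$$

This function is analytic and has no zeros for $|z|<e^{2\nu}$, and $K(0)=\lambda$. Write

$$K(z)=\sum_{k\ge0}\kappa_kz^k,\qquad\frac\lambda{K(z)}=\sum_{k\ge0}d_kz^k,\qquad\tau=K(1),\qquad\theta_j=\sum_{k>j}d_k.$$

**Algorithm 3.2** *Multi-step inertial subgradient extragradient method.*

**Step 0:** Choose $\Lambda>0$, $x_0\in\mathcal C$ and $v_0\in Tx_0$, for instance $v_0=Ax_0$. Put $x_1=x_0$ and $n=1$.

**Step 1:** Compute

$$w_n=x_n+\sum_{j=1}^{n-1}\theta_j(x_{n+1-j}-x_{n-j})+\frac\lambda\tau(x_0-x_n),$$

$$u_n=w_n-\lambda v_{n-1},\qquad y_n=P_{\mathcal C}(w_n-\lambda Au_n).$$

**Step 2:** With $T_n=\{x:\langle w_n-\lambda Au_n-y_n,x-y_n\rangle\le0\}$, compute

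$$x_{n+1}=P_{T_n}(w_n-\lambda Ay_n),\qquad v_n=(w_n-x_{n+1})/\lambda.$$

Increase $n$ by one and go to Step 1.

We will show that $y_n$ converges linearly to $(I+\tau T)^{-1}x_0$. The second method restarts the first in a way that loses no logarithmic factor. Let $\tau_j$ be the value of $\tau$ for $\Lambda=j\log4$.

**Algorithm 3.3** *Restarted method $\mathrm{Solve}_j(A,p)$, for $j\ge j_0$ and $p\in\mathcal H$.*

**Step 0:** If $j=j_0$, return $y=P_{\mathcal C}(p-Ap/(2L))$ and $v=2L(p-y)-Ap+Ay$. Otherwise put $A'x=Ax+(x-p)/\tau_j$.

**Step 1:** Compute $(y',v')=\mathrm{Solve}_{j-1}(A',p)$.

**Step 2:** Run $\lceil\beta_44^j\rceil$ iterations of Algorithm 3.2 for the operator $A+(y'-p)/\tau_j$, with $\Lambda=j\log4$, $x_0=y'$ and $v_0=v'$. Call the last $y$-iterate $p'$.

**Step 3:** Compute $(y,v'')=\mathrm{Solve}_{j-1}(A',p')$. Return $y$ and $v=v''-(y-p)/\tau_j$.

**Remark 3.4** Like (1.2), Algorithm 3.2 uses two evaluations of $A$ and one projection onto $\mathcal C$ per iteration. It differs in its long memory, its anchor term in the style of Halpern [10], and its predicted point $u_n$. We do not require $\theta_j\ge0$.

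The total inertial factor is

$$\sum_{j\ge1}\theta_j=1-\frac\lambda\tau\Big(1+\frac{K'(1)}{K(1)}\Big),\qquad\text{where}\quad0\le\frac{K'(1)}{K(1)}\le\frac2\nu.$$

If $\Omega$ is not the whole half-plane, then $\nu\tau\to\infty$ as $\Lambda\to\infty$, by (3.1) and Lemma 4.4 below. The total inertial factor then tends to $1$, with no relaxation.

The next three propositions give criteria for Assumption 3.1(b). In their proofs, $B=(T+\delta I)^{-1}$ and $w$ is as in (2.2).

**Proposition 3.5** *A maximal monotone operator that is $k$-cyclically monotone, $k\ge2$, is of type $\{|\arg w|\le\pi/k\}\cup\{0\}$. The subdifferential of a proper closed convex function is of type $[0,\infty)$.*

**Proof** The map $B$ is $k$-cyclically monotone. With $h=2\pi/k$, apply this to the cycles $v(t\pm jh)$, $j=1,\dots,k$, and integrate in $t$. Since

$$v(t)-v(t\pm h)=(1-\cos h)(v(t)-a)\mp\sin h\,\dot v(t),$$

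we get $(1-\cos h)\operatorname{Re}w\ge\sin h\,|\operatorname{Im}w|$. For a subdifferential, let $k\to\infty$. $\square$

For $m>0$ and $b\ge0$, consider the region

$$\Omega_{m,b}=\Big\{w:\ \operatorname{Re}w\ge0,\ \ |\operatorname{Im}w|\le\tfrac bm\operatorname{Re}w+2\sqrt{\operatorname{Re}w/m}\Big\}.$$

Let $f$ be a function on $\mathcal H=\mathcal H_1\times\mathcal H_2$ with Lipschitz gradient. Assume that it is convex in $x_1$ and $m$-strongly concave in $x_2$.

**Proposition 3.6** *If $A=(\nabla_1f,-\nabla_2f)$ and $\mathcal C=\mathcal C_1\times\mathcal C_2$, then $T$ is of type $\Omega_{m,0}$.*

**Proof** The point $Bv=(B_1v,B_2v)$ is the saddle point on $\mathcal C$ of

$$f(x)+\tfrac\delta2(\|x_1\|^2-\|x_2\|^2)-\langle v_1,x_1\rangle+\langle v_2,x_2\rangle.$$

The saddle value $\Phi$ satisfies

$$\Phi(v')-\Phi(v)\le-\langle v_1'-v_1,B_1v\rangle+\langle v_2'-v_2,B_2v'\rangle.$$

Exchanging $v$ and $v'$ and using the continuity of $B$ gives $\nabla\Phi=(-B_1,B_2)$. So along an ellipse, $\int\langle Bv,\dot v\rangle=2\int\langle B_2v,\dot v_2\rangle$.

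Let $q(t)=\frac12(Bv(t)-Bv(t+\pi))$. Replacing $Bv$ by $q$ changes neither these integrals nor those in (2.2). Strong concavity gives $\langle q,v-a\rangle\ge m\|q_2\|^2$. The denominator in (2.2) equals $\int\|\dot v\|^2$. The Cauchy–Schwarz inequality now yields $|\operatorname{Im}w|\le2\sqrt{\operatorname{Re}w/m}$. $\square$

**Proposition 3.7** *Let $f$ be $C^2$. Let $G:\mathcal H_2\to\mathcal H_2$ be monotone, Lipschitz and $C^1$, with $\|DG-DG^*\|\le2b$. If $Ax=(\nabla_1f(x),-\nabla_2f(x)+Gx_2)$ and $\mathcal C=\mathcal H$, then $T$ is of type $\Omega_{m,b}$.*

**Proof** The map $B$ is $C^1$. For a complex vector $u\ne0$, let $v=(DA(x)+\delta I)u$. Then $\operatorname{Re}\langle v,u\rangle\ge m\|u_2\|^2$. The symmetry of $D^2f$ gives $|\operatorname{Im}(\langle v_1,u_1\rangle-\langle v_2,u_2\rangle)|\le b\|u_2\|^2$. Hence

$$|\operatorname{Im}\langle v,u\rangle|\le b\|u_2\|^2+2\|v\|\|u_2\|.$$

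Divide by $\|v\|^2$ and apply Lemma 2.2. $\square$

## 4 Convergence Analysis

The central step is a quadratic inequality for arbitrary sequences in the graph of $T$ (Lemma 4.3). It plays the role of a Zames–Falb multiplier [27] with exponential weights [16], although no potential is available. To prove it, we extend the sequence to a half-plane and use a different bounding line of $\Omega$ at each depth. For such extensions, see [5] and, in the nonsymmetric case, [13]. The function $\eta$ is used like a frequency envelope [25].

Put $\psi=\min\{\varphi_0+\eta,\pi/2\}$. The constants in Lemmas 4.1–4.3 do not depend on the $\beta_i$.

**Lemma 4.1** *Let $\ell,t\in\mathbb R$ and $M=e^{|t-\ell|/4}$.*

(a) $\eta(\ell)/M\le\eta(t)\le M\eta(\ell)$, $\ |\varphi_0(t)-\varphi_0(\ell)|\le M\eta(\ell)$ *and* $|\psi(t)-\psi(\ell)|\le2M\eta(\ell)$.

(b) $\eta\le6$, $\ \int_{\mathbb R}\eta\le48$ *and* $\sin\psi\ge\eta/6$.

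(c) *If $t\ge\ell$, then $e^{t-\ell}\le r(t)/r(\ell)\le e^{2(t-\ell)}$.*

(d) *Every $w\in\Omega$ satisfies* $\sin\psi(\ell)\operatorname{Re}w-\cos\psi(\ell)\,|\operatorname{Im}w|\ge-\eta(\ell)r(\ell)$.

**Proof** The function $\eta$ is the convolution of $e^{-|\cdot|/4}$ with a measure of mass at most $4+\pi/2$. This measure dominates $|d\varphi_0|$, including the jumps at $0$ and $\Lambda$. Parts (a) and (b) follow. Part (c) follows from (3.1).

The left side of (d) is $|w|\sin(\psi(\ell)-|\arg w|)$. If it is negative, then $\ell\in[0,\Lambda]$ and $|w|=r(t)$ for some $t<\ell$. It is then at least $-r(t)(\varphi_0(t)-\varphi_0(\ell))$. Now use (a) and (c). $\square$

For $\omega\in\mathbb R$, put

$$\xi=\nu+i\omega,\qquad\ell_\omega=-\log|\xi|\le\Lambda.$$

Let $\eta_\omega,r_\omega,\psi_\omega$ be the values of $\eta,r,\psi$ at $\ell_\omega$. The definitions give

$$\eta_\omega\ge(\nu/|\xi|)^{1/4},\qquad\frac{r_0}{|\xi|}\le r_\omega\le\frac{\nu\,r(\Lambda)}{|\xi|},\qquad\eta_\omega\ge c|\xi|\ \text{ if }|\omega|\le\pi.\tag{4.1}$$

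On the complex Sobolev space $H^1(0,\infty)$, define

$$\mathfrak a_\omega(f,g)=\int_0^\infty\Big[\sin\psi\,\big(f'\bar g'+|\xi|^2f\bar g\big)+\cos\psi\,\big(\xi f'\bar g-\bar\xi f\bar g'\big)\Big]ds.$$

In integrals over the depth $s$, the functions $\psi,\eta,r$ are evaluated at $\log s$.

For $f=g$, the cosine term is purely imaginary. Also, $\sin\psi$ is bounded away from zero. By the Lax–Milgram theorem, there are a unique $f_\omega\in H^1$ with $f_\omega(0)=1$ and a number $P(\omega)$ such that

$$\mathfrak a_\omega(f_\omega,g)=P(\omega)\,\overline{g(0)}\qquad(g\in H^1).\tag{4.2}$$

Both depend continuously on $\omega$, and both are conjugated when $\omega$ changes sign. Put

$$\Gamma(\omega)=\int_0^\infty\eta r\,\big(|f_\omega'|^2+|\xi|^2|f_\omega|^2\big)\,ds.$$

**Lemma 4.2** *For $\omega\ge0$,*

$$P(\omega)=|\xi|\big(\sin\psi_\omega-i\cos\psi_\omega+O(\eta_\omega)\big),\qquad\operatorname{Re}P(\omega)\ge c\eta_\omega|\xi|,\qquad\Gamma(\omega)\le C\eta_\omega r_\omega|\xi|.$$

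**Proof** Use the variable $x=|\xi|s$, so that $\log s=\ell_\omega+\log x$. Write

$$f(x)=f_\omega(s),\qquad M(x)=\max\{x,1/x\}^{1/4},\qquad[g]=(|g|^2+|g'|^2)^{1/2}.$$

With $\chi=\xi/|\xi|$, the form $\mathfrak a_\omega/|\xi|$ becomes

$$\mathfrak b(g_1,g_2)=\int_0^\infty\big[\sin\psi\,(g_1'\bar g_2'+g_1\bar g_2)+\cos\psi\,(\chi g_1'\bar g_2-\bar\chi g_1\bar g_2')\big]dx.$$

Let $\mathfrak b_0$ be the same form with $\psi$ replaced by $\psi_\omega$ and $\chi$ by $i$. Put $f_0=e^{-x}$ and $z_0=\sin\psi_\omega-i\cos\psi_\omega$. Direct integration gives

$$\mathfrak b_0(f_0,g)=z_0\overline{g(0)},\qquad\mathfrak b_0(g,f_0)=z_0g(0).$$

By (4.1), $|\chi-i|\le2\nu/|\xi|\le2\eta_\omega$. Together with Lemma 4.1, this gives

$$|(\mathfrak b-\mathfrak b_0)(g_1,g_2)|\le C\eta_\omega\int M[g_1][g_2],\qquad\sin\psi\ge\frac{\eta_\omega}{6M}.\tag{4.3}$$

Let $q=f-f_0$. For $1\le x_*<X$, let $h(x)=\max\{1,\min(x,X)/x_*\}^3$. Then

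$$\operatorname{Re}\mathfrak b(q,hq)=\int h\sin\psi\,[q]^2+\int h'\Big(\sin\psi\operatorname{Re}(q'\bar q)-\frac\nu{|\xi|}\cos\psi\,|q|^2\Big).$$

Here $h'=0$ for $x<x_*$, $|h'|\le3h/x$, and $\nu/|\xi|\le6M\sin\psi$. If $x_*$ is a large absolute constant, the last integral is therefore at most half of the first in modulus.

Since $q(0)=0$, we also have $\mathfrak b(q,hq)=-(\mathfrak b-\mathfrak b_0)(f_0,hq)$. So (4.3) yields

$$\int\frac hM[q]^2\le C\int Mhe^{-x}[q]\le C\Big(\int M^3he^{-2x}\Big)^{1/2}\Big(\int\frac hM[q]^2\Big)^{1/2}.$$

The function $M^3$ is integrable at $0$. Letting $X\to\infty$ and adding $f_0$ back, we obtain

$$\int_0^\infty\frac{1+x^3}M[f]^2\,dx\le C.\tag{4.4}$$

By (4.2)–(4.4), $P/|\xi|=\mathfrak b(f,f_0)=z_0+O(\eta_\omega)$. Next, $1=f(0)\le\int_0^1(|f|+|f'|)$ implies $\int_0^1[f]^2/M\ge c$. Hence

$$\operatorname{Re}P/|\xi|=\operatorname{Re}\mathfrak b(f,f)\ge c\eta_\omega.$$

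Finally, Lemma 4.1 gives $\eta r\le\eta_\omega r_\omega M\max\{x,x^2\}\le\eta_\omega r_\omega(1+x^3)/M$. So (4.4) bounds $\Gamma$. $\square$

Fix a pair $(y_*,v_*)$ in the graph of $T$. We call $(Y,V)$ a *graph sequence* if

$$Y_n=e^{\nu n}(y_n-y_*),\qquad V_n=e^{\nu n}(v_n-v_*),\qquad v_n\in Ty_n\quad(n\in\mathbb Z),$$

and both $Y$ and $V$ are square summable over $n\le0$.

**Lemma 4.3** *There are bounded functions $\Pi$ and $\Theta\ge0$ on $[-\pi,\pi]$, independent of $T$, with the following properties. If $T$ is of type $\Omega$, every graph sequence in $\ell^2(\mathbb Z)$ satisfies*

$$\int_{-\pi}^\pi\Big(\operatorname{Re}\langle\Pi\widehat Y,\widehat V\rangle+\Theta\|\widehat V\|^2\Big)d\omega\ge0.\tag{4.5}$$

*Moreover, $\Pi(-\omega)=\overline{\Pi(\omega)}$, $\Theta$ is even, and for $0\le\omega\le\pi$,*

$$\Pi=|\xi|\big(ie^{-i\psi_\omega}+O(\eta_\omega)\big),\qquad\operatorname{Re}\Pi\ge c\eta_\omega|\xi|,\qquad\Theta\le C\eta_\omega r_\omega|\xi|.\tag{4.6}$$

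**Proof** Let $b(t)=e^{\nu t}\mathbf 1_{[0,1)}(t)$, so that $|\hat b(\omega)|=|e^{\nu-i\omega}-1|/|\xi|$. Define

$$\Pi(\omega)=\sum_{k\in\mathbb Z}\frac{|\hat b|^2\bar P}{1+\bar P}(\omega+2\pi k),\qquad\Theta(\omega)=\sum_{k\in\mathbb Z}\frac{|\hat b|^2\Gamma}{|1+P|^2}(\omega+2\pi k).$$

For $|\omega|\le\pi$ we have

$$c\le|\hat b(\omega)|^2=1+O(|\xi|),\qquad\sum_{k\ne0}|\hat b(\omega+2\pi k)|^2\le C|\xi|^2.$$

Since $\operatorname{Re}P>0$, the number $P/(1+P)$ has modulus at most $1$ and real part at least $\operatorname{Re}P/|1+P|^2$. At frequencies of modulus at least $1$, we have $r_\omega=r_0/|\xi|$ and so $\Gamma\le Cr_0$. These facts, (4.1) and Lemma 4.2 give (4.6).

*Reduction to a smooth map.* Setting $(Y_n,V_n)=(0,0)$ for large $|n|$ gives another graph sequence. So it suffices to prove (4.5) for sequences of finite support.

With $B=(T+\delta I)^{-1}$, we have $y_n=B(v_n+\delta y_n)$. Compress $B$ to a finite-dimensional subspace containing all the $y_n$ and $v_n$, and mollify it. Both operations keep the numerical range in $\Omega$, and the mollified maps converge uniformly. We remove the mollification first and then let $\delta\to0$. After a translation, it thus suffices to treat

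$$Y_n=e^{\nu n}F(e^{-\nu n}V_n),$$

where $F$ is smooth on a Euclidean space, $DF$ is bounded, $F(0)=0$ and $W(DF)\subset\Omega$.

*Extension.* Let $Z_0\in L^2(\mathbb R)$ take values in this Euclidean space and have compactly supported Fourier transform. For $s>0$, define

$$\widehat Z(\omega,s)=f_\omega(s)\widehat Z_0(\omega),\qquad G(t,s)=e^{\nu t}F(e^{-\nu t}Z(t,s)).$$

Both $Z$ and $G$ belong to $H^1$ of the half-plane. Put $u=Z_t-\nu Z$, $u'=Z_s$ and $J=DF(e^{-\nu t}Z)$. Then $Ju=G_t-\nu G$ and $Ju'=G_s$. By (2.3) and Lemma 4.1(d),

$$\langle\sin\psi\,u-\cos\psi\,u',G_t-\nu G\rangle+\langle\sin\psi\,u'+\cos\psi\,u,G_s\rangle+\eta r(\|u\|^2+\|u'\|^2)\ge0.$$

Integrate over the half-plane and apply Plancherel's theorem in $t$. The operator $\partial_t-\nu$ has symbol $-\bar\xi$. Hence the first two terms give $\mathfrak a_\omega(\widehat Z,\widehat G)$, summed over coordinates. With $G_0=e^{\nu t}F(e^{-\nu t}Z_0)$, identity (4.2) yields

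$$\int_{\mathbb R}\Big(\operatorname{Re}\langle P\widehat Z_0,\widehat G_0\rangle+\Gamma\|\widehat Z_0\|^2\Big)d\omega\ge0.\tag{4.7}$$

The map $Z_0\mapsto G_0$ is Lipschitz on $L^2$. By truncating frequencies, (4.7) extends to all $Z_0\in L^2$ with $P\widehat Z_0\in L^2$.

*Return to sequences.* Put

$$V^c(t)=\sum_nV_nb(t-n),\qquad Y^c(t)=\sum_nY_nb(t-n).$$

Then $Y^c=e^{\nu t}F(e^{-\nu t}V^c)$. Choose $\widehat Z_0=\widehat{V^c}/(1+P)$, so that $P\widehat Z_0$ is the transform of $V^c-Z_0$.

Since $F$ is monotone, $\langle V^c-Z_0,Y^c-G_0\rangle\ge0$ pointwise. Therefore (4.7) remains true with $Y^c$ in place of $G_0$. Substitute $\widehat{V^c}=\hat b\widehat V$ and $\widehat{Y^c}=\hat b\widehat Y$, and fold the integral onto $[-\pi,\pi]$. The result is (4.5). $\square$

Write $K_\omega=K(e^{\nu-i\omega})$ and $Q=\operatorname{Re}(\Pi K_\omega)-\Theta$.

**Lemma 4.4** *The absolute constants $\beta_1,\beta_2$ can be chosen so that $\tau\asymp r(\Lambda)$ and, on $[-\pi,\pi]$,*

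$$|K_\omega|\le\frac{C\tau\nu}{|\xi|},\qquad Q\ge c\lambda|\xi|^2,\qquad\int_{-\pi}^\pi\frac{|K_\omega|^2}Q\,d\omega\le C\tau.\tag{4.8}$$

*The constants do not depend on $\beta_3$.*

**Proof** By symmetry, take $0\le\omega\le\pi$. Let $\zeta=1-e^{-\xi}$ and $\ell'=-\log|\zeta|=\ell_\omega+O(1)$. Since $\operatorname{Re}\zeta>0$ and $\operatorname{Im}\zeta\ge0$,

$$\Big|\frac1{1+e^t\zeta}-\mathbf 1_{t<\ell'}\Big|\le e^{-|t-\ell'|},\qquad0\le-\operatorname{Im}\frac1{1+e^t\zeta}\le\frac1{2\cosh(t-\ell')}.$$

The first inequality and $\int_0^\Lambda(\gamma_0-\tilde\gamma)\le48\beta_1$ give

$$\log\frac{|K_\omega|}\lambda=\log\frac{r_\omega}{r_0}+O(1+\beta_1).\tag{4.9}$$

With $\zeta=1-e^{-2\nu}$, the same argument gives (4.9) for $\tau$ and $r(\Lambda)$. By the second inequality, $K_\omega=|K_\omega|e^{-i\vartheta}$ with

$$0\le\vartheta\le\int_{\mathbb R}\frac{\tilde\gamma(t)\,dt}{2\cosh(t-\ell')}.$$

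This kernel has integral $\pi/2$. We have both $\tilde\gamma\le\gamma_0-\min\{1,\beta_1\eta\}$ and $\tilde\gamma\le4/(\beta_1\eta)$. Using Lemma 4.1(a), $\frac\pi2\gamma_0=\pi-\varphi_0$ and $\psi\le\varphi_0+\eta$, we get

$$\psi_\omega+\vartheta\le\pi+C\eta_\omega-c\min\{1,\beta_1\eta_\omega\},\qquad\vartheta\le\frac C{\beta_1\eta_\omega},\tag{4.10}$$

with $c,C$ independent of the $\beta_i$. We claim that, for large $\beta_1$,

$$\operatorname{Re}(\Pi e^{-i\vartheta})\ge c\eta_\omega|\xi|.\tag{4.11}$$

Let $C_0$ be the constant in the $O(\eta_\omega)$ term of (4.6). By (4.10), there is an absolute $\eta_*\le1/(8C_0)$ such that

$$\psi_\omega+\vartheta\le\pi-4C_0\eta_\omega\quad\text{whenever }\eta_\omega\le\eta_*\text{ and }\beta_1\ge1/\eta_*.$$

**Case 1:** $\eta_\omega\le\eta_*$ and $\psi_\omega+\vartheta\ge\pi/4$. Then $\sin(\psi_\omega+\vartheta)\ge2C_0\eta_\omega$. So the left side of (4.11) is at least $C_0\eta_\omega|\xi|$.

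**Case 2:** $\eta_\omega\le\eta_*$ and $\psi_\omega+\vartheta<\pi/4$. Then $\operatorname{Im}\Pi>0$. So the left side is at least $\operatorname{Re}\Pi/\sqrt2$.

**Case 3:** $\eta_\omega>\eta_*$. The left side is at least $\operatorname{Re}\Pi-|\Pi|\vartheta$. For large $\beta_1$ this is at least $\frac12\operatorname{Re}\Pi$, by (4.6) and (4.10).

This proves (4.11), and we fix $\beta_1$. By (4.9), $|K_\omega|\ge c\beta_2r_\omega$. By (4.6) and (4.11), we can fix $\beta_2$ so large that $\Theta\le\frac12\operatorname{Re}(\Pi K_\omega)$. Then

$$|K_\omega|\asymp r_\omega,\qquad\tau\asymp r(\Lambda),\qquad Q\ge c\eta_\omega r_\omega|\xi|.$$

Now (4.1) gives the first two bounds in (4.8). It also gives $|K_\omega|^2/Q\le C\tau\nu^{3/4}|\xi|^{-7/4}$, whose integral is at most $C\tau$. $\square$

Let $(\mathcal KV)_n=\sum_{k\ge0}\kappa_ke^{\nu k}V_{n-k}$. This causal convolution has a summable kernel and symbol $K_\omega$. Inequality (4.5) needs square summability on all of $\mathbb Z$. We obtain it by the homotopy argument of Megretski and Rantzer [18].

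**Lemma 4.5** *Let $T$ be of type $\Omega$, and let $(Y,V)$ be a graph sequence with $F:=Y+\mathcal KV\in\ell^2(\mathbb Z)$. Then $Y,V\in\ell^2(\mathbb Z)$, and*

$$\int_{-\pi}^\pi Q\|\widehat V\|^2\,d\omega\le\int_{-\pi}^\pi|\Pi|\,\|\widehat F\|\,\|\widehat V\|\,d\omega.\tag{4.12}$$

**Proof** For $\rho\ge0$, put $F^\rho=Y+\mathcal KV+\rho V$. Call $\rho$ *good* if $F^\rho\in\ell^2$ implies $V\in\ell^2$ for every graph sequence. Let $\|\cdot\|_N$ be the $\ell^2$ norm over $n\le N$. Monotonicity and causality give $\|F^\rho\|_N\ge(\rho-\|\mathcal K\|)\|V\|_N$. So every large $\rho$ is good.

Let $\rho$ be good. If $F^\rho\in\ell^2$, then (4.5) and $\operatorname{Re}\Pi\ge0$ give (4.12) with $F^\rho$ in place of $F$. Hence $\|V\|\le M_0\|F^\rho\|$, where $M_0=\sup|\Pi|/\inf Q$ does not depend on $\rho$.

Any graph sequence can be modified after time $N$ so that $F^\rho_n=0$ for $n>N$. Indeed, each new pair must solve an equation $y_n+(\lambda+\rho)v_n=\text{given}$, and $T$ is maximal monotone. Therefore $\|V\|_N\le M_0\|F^\rho\|_N$ for every graph sequence and every $N$.

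If $\rho'\ge0$ and $|\rho'-\rho|\le1/(2M_0)$, it follows that $\|V\|_N\le2M_0\|F^{\rho'}\|_N$. So $\rho'$ is good. Finitely many such steps show that $0$ is good. $\square$

Next we view one iteration as an inexact proximal step, as in [23]. For use in Algorithm 3.3, we allow the Lipschitz constant $2L$.

**Lemma 4.6** *Let $A$ be $2L$-Lipschitz and $\beta_3\ge4$. In Algorithm 3.2, $v_n\in Ty_n$ and*

$$y_n=x_0-\sum_{k=0}^{n-1}\kappa_kv_{n-k}+e_n,\qquad\|e_n\|\le\frac{4\lambda}{\beta_3}\|v_n-v_{n-1}\|.$$

**Proof** The vector $w_n-\lambda Au_n-y_n$ lies in $N_{\mathcal C}(y_n)$. Projection onto $T_n$ subtracts a nonnegative multiple of it. Thus $v_n\in Ty_n$.

Put $e_n=y_n-x_{n+1}$. Since $y_n=P_{T_n}(w_n-\lambda Au_n)$,

$$\|e_n\|\le2\lambda L\|u_n-y_n\|=\frac2{\beta_3}\|\lambda(v_n-v_{n-1})-e_n\|.$$

This gives the bound on $e_n$. By the definition of $\theta_j$ and the identity $\sum_kd_k=\lambda/\tau$,

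$$\sum_{k=0}^{n-1}d_k(x_{n+1-k}-x_0)=x_{n+1}-w_n=-\lambda v_n.$$

Inverting this convolution completes the proof. $\square$

**Theorem 4.7** *Let Assumption 3.1 hold, with Lipschitz constant $2L$ allowed, and let $\beta_3$ be a large absolute constant. Put $y_*=(I+\tau T)^{-1}x_0$ and $v_*=(x_0-y_*)/\tau$. Then Algorithm 3.2 satisfies, for all $n\ge1$,*

$$\|y_n-y_*\|\le C\tau\|v_0\|e^{-\nu n},\qquad\|v_n-v_*\|\le C\nu^{-2}\|v_0\|e^{-\nu n}.$$

**Proof** Fix $N\ge1$. For $n\le0$, set $(y_n,v_n,e_n)=(x_0,v_0,0)$. For $1\le n\le N$, keep the iterates. For $n>N$, use the resolvent to choose pairs in the graph of $T$ that satisfy the identity of Lemma 4.6 with $e_n=0$.

Put $E_n=e^{\nu n}e_n$ and $U_n=e^{\nu n}v_0\mathbf 1_{n\le0}$. Since $x_0=y_*+\tau v_*$ and $\sum_k\kappa_k=\tau$, the resulting graph sequence satisfies

$$Y+\mathcal KV=E+\mathcal KU\quad\text{on }\mathbb Z.\tag{4.13}$$

The right side is in $\ell^2$. By Lemma 4.5, $\mathcal E^2:=\int Q\|\widehat V\|^2$ is finite.

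We have $\|\widehat U\|\le C\|v_0\|/|\xi|$. The sequence $e^{\nu n}(v_n-v_{n-1})$ has transform $(1-e^{\nu-i\omega})\widehat V$, and $|1-e^{\nu-i\omega}|\le C|\xi|$. So Lemma 4.6 and (4.8) give

$$\|E\|\le C\lambda^{1/2}\mathcal E/\beta_3.$$

Apply the Cauchy–Schwarz inequality in (4.12), using $|\Pi|\le C|\xi|$ and (4.8). This gives

$$\mathcal E\le C\lambda^{-1/2}\|E\|+C\tau^{1/2}\|v_0\|\le\frac C{\beta_3}\mathcal E+C\tau^{1/2}\|v_0\|.$$

Fix $\beta_3$ so that the last coefficient of $\mathcal E$ is at most $1/2$. Then $\mathcal E\le C\tau^{1/2}\|v_0\|$. By (4.13), Fourier inversion, (4.8) and $\lambda\le C\tau$,

$$\|Y_N\|\le\|E\|+C\tau^{1/2}\mathcal E+C\tau\|v_0\|\int_{-\pi}^\pi\frac{\nu\,d\omega}{|\xi|^2}\le C\tau\|v_0\|.$$

Finally, $Q\ge c\lambda\nu^2$ and $\tau\le C\lambda\nu^{-2}$ give $\|V_N\|\le C\nu^{-2}\|v_0\|$. $\square$

We can now prove the main upper bound. Repeated regularization was used for convex minimization in [1, 14].

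**Theorem 4.8** *Let Assumption 3.1 hold, and let $p$ lie within distance $R$ of a solution of (1.1). Let $j_0$ and $\beta_4$ be suitable absolute constants.*

(a) *If $0<\varepsilon\le LR$, running $\mathrm{Solve}_j(A,p)$ for $j=j_0,j_0+1,\dots$ produces an $\varepsilon$-solution after at most $C\,\mathcal N(1/L,R/\varepsilon)$ evaluations of $A$ and $P_{\mathcal C}$.*

(b) *If $A$ is also $\mu$-strongly monotone with known $\mu\in(0,L]$, then for every integer $k\ge1$, $k$ successive calls of Algorithm 3.3 produce a point within distance $2^{-k}R$ of the solution. They use at most $Ck\,\mathcal N(1/L,1/\mu)$ evaluations.*

**Proof** By Lemmas 4.1(c) and 4.4,

$$c\,4^j\le L\tau_j\le C\,16^j,\qquad\tau_j\le C\tau_{j-1}.$$

Choose an absolute $j_0\ge1$ with $\sum_{j>j_0}1/\tau_j\le L$. Then choose an absolute $M_1\ge2$ with $12L\tau_{j_0}\le M_1$.

We prove the following by induction on $j$. Suppose that $A$ has Lipschitz constant at most $L+\sum_{i>j}1/\tau_i$, and that $A+N_{\mathcal C}$ is of type $\Omega$ with a zero within distance $R$ of $p$. Then $\mathrm{Solve}_j(A,p)$ returns a pair in the graph of $A+N_{\mathcal C}$ with

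$$\|v\|\le M_1R/\tau_j.\tag{4.14}$$

For $j=j_0$, the map $p\mapsto y$ is $2$-Lipschitz and fixes each solution. So $\|p-y\|\le3R$ and $\|v\|\le12LR$.

Let $j>j_0$. The operator $T'=A'+N_{\mathcal C}$ is of type $\Omega$ and is $1/\tau_j$-strongly monotone. By (2.1), its zero $x'$ satisfies $\|x'-p\|\le R$. By induction, $\|v'\|\le M_1R/\tau_{j-1}$.

In Step 2, the limit point $y_*$ of Theorem 4.7 is exactly $x'$. Hence $\|p'-x'\|\le Ce^{-\beta_4}R$. Applying the induction hypothesis again,

$$\|v''\|\le\frac{Ce^{-\beta_4}R}{\tau_j}\le\frac R{2\tau_j}$$

for a large absolute $\beta_4$. Strong monotonicity gives $\|y-x'\|\le R/2$, and so $\|y-p\|\le3R/2$. Thus $\|v\|\le2R/\tau_j$, which proves (4.14).

The cost $N_j$ of $\mathrm{Solve}_j$ satisfies $N_j\le2N_{j-1}+C4^j$. Therefore, by (2.4),

$$\sum_{i\le j}N_i\le C4^j=C\,\mathcal N\big(r_0,r(j\log4)\big)\le C\,\mathcal N(1/L,\tau_j).$$

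For (a), take the least $j\ge j_0$ with $\tau_j\ge M_1R/\varepsilon$. It satisfies $\tau_j\le CR/\varepsilon$.

For (b), take the least $j\ge j_0$ with $\tau_j\ge2M_1/\mu$. It satisfies $\tau_j\le C/\mu$. The distance from $y$ to the solution is at most $\|v\|/\mu$, so each call halves the distance. $\square$

For the lower bound, a *deterministic method* chooses each evaluation point, and its output, as an arbitrary function of the earlier answers and of the problem parameters. The proof follows the approach of Nemirovsky [19].

**Theorem 4.9** *Let $\mathcal H$ be infinite-dimensional, let $\mathcal C=\mathcal H$, and let $\Omega$ be any region. Fix $R>0$, a starting point, and a deterministic method that makes $N$ evaluations.*

(a) *For $0<\mu<L/2$, there is a $\mu$-strongly monotone affine operator satisfying Assumption 3.1 whose zero $x^*$ is at distance $R$ from the starting point, and for which the output $\bar x$ satisfies*

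$$\|\bar x-x^*\|\ge R\exp\big(-10N/\mathcal N(1/L,1/\mu)\big).$$

(b) *Let $LR\ge6\varepsilon$. If the method finds an $\varepsilon$-solution of every problem that satisfies Assumption 3.1 and has a solution within distance $R$, then $N\ge\mathcal N(1/L,R/\varepsilon)/28$.*

**Proof** (a) Take the starting point to be $0$. Let $S$ be the set in Lemma 2.4 with $L_0=L/2$, and put $\alpha=\exp(-10N/\mathcal N(1/L,1/\mu))$. Let $\mathcal P$ be the set of real polynomials of degree at most $N$ with $p(-\mu)=1$.

By Lemma 2.4 and (2.4), $\max_S|p|\ge\alpha$ for all $p\in\mathcal P$. The minimax theorem and Carathéodory's theorem then give finitely many points $z_j\in S$ and probabilities $\sigma_j$ with

$$\sum_j\sigma_j|p(z_j)|^2\ge\alpha^2\qquad(p\in\mathcal P).$$

Let $G$ be the direct sum of the multiplications by $z_j$ on $\mathbb C=\mathbb R^2$, and let $x^\circ=R(\sqrt{\sigma_j})_j$. Then $\|p(G)x^\circ\|\ge\alpha R$ for all $p\in\mathcal P$.

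Put $g=(G+\mu I)x^\circ$. Restrict $G$ to the span of $g,Gg,G^2g,\dots$, which contains $x^\circ$. Let $e_1,e_2,\dots$ be the Gram–Schmidt basis obtained from these vectors. For a linear isometry $U$ of this space into $\mathcal H$, define

$$Ax=UGU^*x+\mu x-Ug.$$

This operator is $L$-Lipschitz and $\mu$-strongly monotone, with zero $x^*=Ux^\circ$.

It is also of type $\Omega$. Indeed, the linear part of $(A+\delta I)^{-1}$ is normal, with eigenvalues of the form $1/(z+\mu+\delta)$, $z\in S$. These lie in $\Omega$ because $\varphi$ is nonincreasing, and so does their convex hull.

Denote the evaluation points by $a_1,\dots,a_N$, and put $a_{N+1}=\bar x$. After seeing $a_i$, choose the unit vector $Ue_i$ orthogonal to $a_1,\dots,a_i$ and to $Ue_1,\dots,Ue_{i-1}$. At the end, choose the remaining vectors $Ue_i$ orthogonal to all the $a_k$.

Then $U^*a_i\in\operatorname{span}\{e_1,\dots,e_{i-1}\}$. So $Aa_i$ depends only on $Ue_1,\dots,Ue_i$, and the construction is consistent. Moreover, $x^\circ-U^*\bar x=p(G)x^\circ$ for some $p\in\mathcal P$. Thus $\|\bar x-x^*\|\ge\alpha R$.

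(b) Apply (a) with $\mu=e\varepsilon/R$. Since $\|A\bar x\|\ge\mu\|\bar x-x^*\|$, we must have

$$10N\ge\mathcal N\big(1/L,R/(e\varepsilon)\big)\ge\mathcal N(1/L,R/\varepsilon)/e.\qquad\square$$

## 5 Examples

We evaluate (1.3) for the regions of Section 3. For a sector the integrand is a constant multiple of $1/r$.

For $\Omega_{m,b}$, let $\varphi_\infty=\arctan(b/m)$. The defining inequality gives

$$0\le\varphi(r)-\varphi_\infty\le\pi(mr)^{-1/2},\qquad\cos\varphi(r)\le mr/4.$$

So we may replace $\varphi(r)$ by $\pi/2$ for $r\le1/m$, and by $\varphi_\infty$ for $r\ge1/m$. This changes the integral in (1.3) by $O(1)$.

**Table 1** Complexity up to absolute factors. The last two rows assume $m\le L$ and $\varepsilon\le mR$.

| Region $\Omega$ | Problems of this type | $\mathcal N(1/L,R/\varepsilon)$ |
|---|---|---|
| Half-plane | Monotone VIPs | $LR/\varepsilon$ |
| Half-line | Convex minimization | $(LR/\varepsilon)^{1/2}$ |
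| Sector of half-angle $\pi/k$ | $k$-cyclically monotone VIPs | $(LR/\varepsilon)^{k/(2k-2)}$ |
| $\Omega_{m,0}$ | Convex–strongly concave saddle problems | $L\sqrt{R/(m\varepsilon)}$ |
| $\Omega_{m,b}$ | Coupled systems of Proposition 3.7 | $\frac Lm(mR/\varepsilon)^{\pi/(2\pi-2\varphi_\infty)}$ |

The lower bound in each row refers to the class of all operators of that type. The operators in the last row are in general neither gradients nor saddle operators.

**Example 5.1** In Proposition 3.6, suppose that $f$ is also $\mu$-strongly convex in $x_1$, with $\mu\le m\le L$. Then

$$\mathcal N(1/L,1/\mu)\asymp L/\sqrt{\mu m}.$$

By Theorem 4.8(b), the distance to the saddle point is halved with $O(L/\sqrt{\mu m})$ evaluations. This is the optimal order of [12, 28].

Algorithm 3.3 uses only $A$, $P_{\mathcal C}$ and the parameters. It never uses the splitting $\mathcal H_1\times\mathcal H_2$. Shugart and Altschuler [22] showed that the splitting gains a constant factor for quadratic problems with equal moduli, and they raised the possibility of larger gaps in more general settings. For the class given by $L$, $\mu$ and $m$, the order is the same with or without the splitting. This holds even for nonquadratic $f$ and unequal moduli.

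**Example 5.2** Let $f(x)=x_1x_2-x_2^2/2$ on $\mathbb R^2$. The operator $A=\begin{pmatrix}0&1\\-1&1\end{pmatrix}$ is of type $\Omega_{1,0}$. For $u=(1,it)$, the number $\langle Au,u\rangle$ has real part $t^2$ and imaginary part of modulus $2|t|$. Hence $W(A)$ lies in no sector at the origin of half-angle less than $\pi/2$. The acceleration for saddle problems is therefore not explained by an angle condition on $A$.

## 6 Conclusion

For Lipschitz monotone VIPs of a known type $\Omega$, the integral (1.3) gives the dimension-free deterministic complexity up to absolute constants. A restarted multi-step inertial subgradient extragradient method attains it. The order improves on $1/\varepsilon$ exactly when $\Omega$ is not the whole half-plane, and in that case the total inertial factor of the method tends to $1$.

The results count evaluations and projections. The method stores all earlier steps of a run, we have not computed its absolute constants, and we report no numerical experiments. We leave open whether bounded memory suffices and whether the same bound can be reached without knowing $\Omega$.
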